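# Horizon-independent switching patterns in optimal control of dissipative systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the number of bang and singular arcs of an optimal control depends on the horizon $T$. The problems are analytic and control-affine, with commuting inputs in a polytope, and satisfy the strengthened generalized Legendre–Clebsch condition. We assume dissipativity with a continuous coercive storage function, a running cost that is nonnegative for large states, and a normality condition at infinity. For bounded initial states and optimal costs, the number of arcs is then governed by the extremals that dissipate no energy. It is bounded independently of $T$ if each of these is a single arc with strict complementarity, and it grows linearly if none of them is a single arc. In the remaining case, the rates $\log T$ and $T^\alpha$, $0<\alpha<1$, all occur. In the bounded case, if the cost is nonnegative or the lossless motion is unique, every infinite-horizon optimal control has finitely many arcs, and finite-horizon optimal controls converge arc by arc, along subsequences, to such a control.

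## 1 Introduction

Infinite-horizon optimal controls are often found by solving the problem on $[0,T]$ and letting $T$ grow. When the control is bounded and enters linearly, the finite-horizon solution is described by its *pattern*, the ordered list of its bang and singular arcs. The procedure is informative only if this list does not keep getting longer. A weak limit of bang–bang controls with more and more switchings, for instance, can be any admissible control.

Della Rossa and Freddi [1] formalized this passage to the limit under the name of *pattern preservation*. With Alves Lima, they then proved it for systems that are dissipative with a coercive storage function, when the running cost has an integrable lower bound [2]. In both works, a number of pieces independent of the horizon is a hypothesis. In the examples of [2] it is obtained by solving the Pontryagin conditions of scalar problems by hand. This leaves open whether dissipativity itself produces such a bound.

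The classical horizon-independent bound is Feldbaum's, for linear time-optimal problems with real spectrum [3]. With complex eigenvalues the number of switchings can grow linearly, as studied recently in [4]. For nonlinear systems, bounds on bounded time intervals are known under bracket conditions that exclude singular arcs [5], for continuous piecewise analytic vector fields [6], and in dimensions two and three [7, 8]. In general, infinitely many switchings can occur in finite time [9], and for generic single-input systems one can bound the order of their accumulation [10]. Optimality conditions for bang–singular extremals therefore assume a finite structure from the start [11].

Dissipativity [12] has so far been used for a different purpose. In its strict form it yields the turnpike property, which says that long optimal trajectories spend most of their time near a steady state [13, 14]; see [15] for exact turnpikes. This locates the trajectory, but it does not count the switchings of the control, which may go on at arbitrarily small amplitude.

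In this paper we use dissipativity to count them. We work with analytic problems having commuting inputs and singular arcs of order one, under a normality condition at infinity. The relevant objects are the *lossless extremals*, the bounded extremals on $\mathbb R$ along which the dissipation inequality is an equality. For optimal controls of bounded cost we prove the following.

- If every lossless extremal is a single arc with strict complementarity, the number of arcs is bounded independently of $T$. If the lossless motion is also unique, all switchings occur within a bounded time of $0$ or $T$.
- If no lossless extremal is a single arc, the number of arcs is of exact order $T$.
- In the first case, for a nonnegative cost or a unique lossless motion, patterns pass to the infinite horizon with no prior knowledge of their structure. Moreover, *every* infinite-horizon optimal control has a finite pattern.

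Neither strict dissipativity nor a steady turnpike is required, and the dimensions of the state and of the input are arbitrary. Our data are more regular than those of [2], and we do not treat state constraints.

Section 2 introduces the problems and their patterns. Section 3 states and proves the main results. Section 4 gives applications and shows that the case left between the two alternatives cannot be decided from the lossless extremals. Section 5 concludes, and Appendix A contains two lemmas on curves.

**Notation.** For a convex polytope $G$, $E_G$ is the linear space parallel to its affine hull and $\operatorname{ri}G$ is its relative interior. We write $P_G$ for the orthogonal projection onto $E_G$, and $P_G^\perp=I-P_G$. The face of $G$ exposed by $y$ is $G[y]:=\arg\max_{u\in G}y\cdot u$. The *direction* of $y\ne0$ is $y/|y|$. The *oscillation* of a function on an interval is the diameter of its range.

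## 2 Preliminaries: extremals and their patterns

### 2.1 Control problems with increasing horizon

Let $U\subset\mathbb R^m$ be a convex polytope and let $c:U\to\mathbb R$ be a maximum of finitely many affine functions. The data may depend on time through a signal solving $\theta'=\omega(\theta)$ in a compact forward-invariant set $\Theta$. This includes analytic periodic data, and autonomous problems correspond to $\Theta$ being a point. The state equation and the running cost are
$$
x'=f(\theta,x,u):=a(\theta,x)+b(\theta,x)u,\qquad 
\ell(\theta,x,u):=\ell_0(\theta,x)+\sum_{i=1}^m u_i\ell_i(\theta,x)+c(u).
$$
The functions $\omega,a,b,\ell_i$ are real analytic near $\Theta\times\mathbb R^n$.

A *trajectory* is a solution $(\theta,x,u)$ of these equations on an interval, with $\theta(t)\in\Theta$ and $u$ measurable with values in $U$. Its cost on $[s,t]$ is $J_{s,t}=\int_s^t\ell$.

We fix one signal $\theta:[0,\infty)\to\Theta$. We denote by $V(s,T,\xi)$ the infimum of $J_{s,T}$ over trajectories with this signal and $x(s)=\xi$. Problem $\mathcal P_T(x_0)$ consists in attaining $V(0,T,x_0)$. A control $u$ is optimal for $\mathcal P_\infty(x_0)$ if
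$$
\liminf_{t\to\infty}\big(J_{0,t}(w)-J_{0,t}(u)\big)\ge0
$$
for every control $w$ whose trajectory from $x_0$ exists on $[0,\infty)$. This is overtaking optimality [16]. When $\ell\ge0$ and some control has finite total cost, it means that $u$ minimizes $\int_0^\infty\ell$.

### 2.2 Arcs and patterns

For $\varphi\in\mathbb R^m$ let $M(\varphi):=\arg\max_{u\in U}\big(\varphi\cdot u-c(u)\big)$. These sets are called *cells*. They are finitely many polytopes, $c$ is affine on each, and every face of a cell is a cell. If $c=0$, they are the faces of $U$. Moreover,
$$
M(\varphi)=M(\varphi_0)[\varphi-\varphi_0]\qquad\text{for all }\varphi\text{ near }\varphi_0. \tag{1}
$$

Put $z=(\theta,x,p)$ and $H(z,u)=p\cdot f-\ell$. The switching functions are $\varphi_i(z)=p\cdot b_i-\ell_i$, where $b_i$ are the columns of $b$. An *extremal* is a trajectory together with a costate $p$ such that
$$
p'=-\partial_xH(z,u),\qquad u(t)\in M(\varphi(z(t)))\quad\text{a.e.} \tag{2}
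$$
We write the resulting system as $z'=X(z,u)$, where $X$ is affine in $u$. By the maximum principle [17, Theorem 22.26], an optimal control for $\mathcal P_T(x_0)$ is an extremal with $p(T)=0$.

**Assumption 1** (Order one).

(a) For all $i,j$, we have $[b_i,b_j]=0$ and $b_i\cdot\nabla_x\ell_j=b_j\cdot\nabla_x\ell_i$.

Condition (a) says that the Poisson brackets $\{\varphi_i,\varphi_j\}$ vanish. Hence there are analytic $v,h,K$ such that, along extremals,
$$
\varphi'=v(z),\qquad \varphi''=h(z)+K(z)u.
$$
The matrix $K$ is symmetric by the Jacobi identity.

(b) For every cell $G$, the matrix $K(z)$ is positive definite on $E_G$ at every point of
$$
\Sigma_G:=\{z\in\Theta\times\mathbb R^{2n}:\ G\subset M(\varphi(z)),\ v(z)\perp E_G\}.
$$

Near $\Sigma_G$, the equation $P_G(h(z)+K(z)u)=0$ has a unique solution $u=\kappa_G(z)$ in the affine hull of $G$, and $\kappa_G$ is analytic.

**Definition 2.1** (Arcs and patterns). An extremal is an *arc of type $G$* on an interval if $u(t)\in G\subset M(\varphi(z(t)))$ a.e. on it. The arc is *bang* if the cell $G$ is a point, and *singular* otherwise.

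The extremal has *pattern* $(G_1,\dots,G_N)$ if its domain is partitioned into $N$ consecutive intervals on which it is an arc of these types. We denote by $\mathcal N$ the least such $N$.

A *switching time* is an interior time near which $t\mapsto M(\varphi(z(t)))$ is not constant. Thus $\mathcal N$ exceeds the number of switching times by at most one.

On an arc of type $G$, the vector $P_G\varphi$ equals the gradient of $c|_G$ and is constant. Therefore $z(t)\in\Sigma_G$ and $u=\kappa_G(z)$ a.e. In particular, $z$ and $u$ are analytic on the arc.

**Definition 2.2** (Strict arc). An extremal on $\mathbb R$ is a *strict arc* if, for some cell $G$ and all $t$, we have $M(\varphi(z(t)))=G$ and $\kappa_G(z(t))\in\operatorname{ri}G$.

We often use the following compactness property. A bounded sequence of trajectories, or of extremals, has a subsequence along which the controls converge weakly$^\star$ and the other variables converge locally uniformly. Since the equations are affine in $u$ and $c$ is convex, the limit is again a trajectory, or an extremal. The cost is lower semicontinuous under this convergence, and arcs of type $G$ converge to arcs of type $G$.

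## 3 Dissipativity and the number of arcs

**Assumption 2** (Dissipativity). There is a continuous $S:\Theta\times\mathbb R^n\to[0,\infty)$ with bounded sublevel sets such that, along every trajectory and for $s\le t$,
$$
D_{s,t}:=J_{s,t}-S(\theta(t),x(t))+S(\theta(s),x(s))\ \ge\ 0.
$$
Moreover, there is $r_0$ such that $\ell\ge0$ whenever $|x|>r_0$.

The *dissipation* $D$ is additive over intervals and lower semicontinuous.

**Definition 3.1** (Lossless motions). A *lossless motion* is a bounded trajectory on $\mathbb R$ with $D_{s,t}=0$ for all $s\le t$. A *lossless extremal* is a lossless motion together with a bounded costate satisfying (2). We say that *the lossless motion is unique* if any two lossless motions with the same $\theta(\cdot)$ have the same $x(\cdot)$.

An *abnormal costate* of a trajectory is a solution of $q'=-(\partial_xf)^\top q$ such that $u\in U[b^\top q]$ a.e.

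**Assumption 3** (Normality at infinity). No lossless motion has a nonzero abnormal costate that is bounded on $[0,\infty)$.

**Theorem 3.2** (Dissipativity and the number of arcs). *Let Assumptions 1–3 hold and let $R>0$. There is $C>0$ such that, whenever $T<\infty$, $|x_0|\le R$ and $V(0,T,x_0)\le R$, problem $\mathcal P_T(x_0)$ has optimal controls, and each of them has the following properties.*

1. *$\mathcal N\le C(1+T)$.*
2. *If every lossless extremal is a strict arc, then $\mathcal N\le C$. If, in addition, the lossless motion is unique, then all switching times lie in $[0,C]\cup[T-C,T]$.*
3. *If no lossless extremal is an arc on the whole of $\mathbb R$, then $\mathcal N\ge T/C-C$.*

**Theorem 3.3** (Pattern preservation). *Let Assumptions 1–3 hold and let every lossless extremal be a strict arc. Suppose that $\ell\ge0$ or that the lossless motion is unique. Let $|x_0|\le R$ and $\sup_TV(0,T,x_0)\le R$.*

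1. *Let $T_k\to\infty$ and let $u_k$ be optimal for $\mathcal P_{T_k}(x_0)$. Along a subsequence, the $u_k$ have a common pattern $(G_1,\dots,G_N)$, whose partition points converge to $0=\tau_0\le\dots\le\tau_N=\infty$. On each nonempty interval $(\tau_{j-1},\tau_j)$, the $u_k$ converge locally uniformly, with all derivatives, to an arc of type $G_j$. The limit control is optimal for $\mathcal P_\infty(x_0)$.*
2. *Every optimal control for $\mathcal P_\infty(x_0)$ has a bounded costate with which it is an extremal, and its number of arcs is bounded in terms of $R$.*

**Remark 3.4** (On the hypotheses). Assumption 1(a) is void for a single input. For $m=1$ and $c=0$, Assumption 1(b) asks that $K>0$ wherever $\varphi=v=0$. This is the strengthened generalized Legendre–Clebsch condition. It fails in Fuller's problem [9], where $\mathcal N=\infty$ for finite $T$.

Assumption 2 is the dissipativity hypothesis of [2], with a continuous storage function and a sign condition only for large states. Assumption 3 is a form of stabilizability (see Corollary 4.1). The bound on $V$ amounts to a normalization, since subtracting a constant from $\ell$ does not change the finite-horizon optimal controls.

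For $\ell\ge0$, the optimality of the limit in Theorem 3.3 is the conclusion of [2]. The bound on the pattern, the convergence of its arcs and item 2 are the additions.

The proofs have three ingredients: a bound on the number of switchings per unit time, a bound on the costates, and a lower bound on the dissipation around each switching time.

### 3.1 Switchings on bounded intervals

**Proposition 3.5.** *Let Assumption 1 hold. For each compact set $Z_0\subset\Theta\times\mathbb R^{2n}$ there is $N_0$ such that every extremal with values in $Z_0$, defined on an interval of length at most $1$, has at most $N_0$ switching times.*

*Proof.* Below, to *cut* an interval means to remove a number of points that is bounded independently of the solution under consideration.

*Step 1: Relay systems.* A relay system consists of:

- a polytope $G$ with nonempty interior in a Euclidean space $E$;
- an analytic vector field $X(z,u)$ on an open set $Z$, affine in $u\in E$;
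- an analytic map $v:Z\to E$ with $\partial_zv\,X(z,u)=h(z)+K(z)u$ and $K$ symmetric.

We require that
$$
K(z)\text{ is positive definite on }E_F\text{ whenever }F\text{ is a face of }G\text{ and }v(z)\perp E_F, \tag{3}
$$
where $F=G$ is allowed. A solution satisfies $z'=X(z,u)$, $y'=v(z)$ and $u\in G[y]$ a.e.

We claim the following. For solutions on intervals of length at most $1$, with $z$ in a given compact subset of $Z$, the interval can be cut into pieces on which $F(t):=G[y(t)]$ is constant.

Speeds are bounded on compact sets. By a finite covering, both the claim and the proposition need only be proved for solutions that stay in a small neighborhood of an arbitrary point $z_0$.

The claim implies the proposition. Indeed, take $G=M(\varphi(z_0))$, translated into $E_G$. Take $y=P_G(\varphi(z)-\varphi(z_0))$, replace $v$ by $P_Gv$, and use (1). Condition (3) holds at $z_0$ by Assumption 1. It holds nearby because $G$ has finitely many faces.

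We prove the claim by induction on $\dim E$, the case $\dim E=0$ being trivial.

*Step 2: Three reductions.* The induction hypothesis settles any piece on which one of the following holds.

(R1) *All $F(t)$ lie in one proper face $F_0$.* Restrict $u$ to $F_0$, and project $y$ and $v$ onto $E_{F_0}$. This gives a relay system of lower dimension, with the same exposed faces.

(R2) *$K$ is positive definite near $z_0$, and $y\perp e$ on the piece, for a unit vector $e$ from a fixed finite list.* Let $P$ be the orthogonal projection onto $e^\perp$, and write $u=\tilde u+\sigma e$ with $\tilde u=Pu$. From $e\cdot y''=0$ we get
$$
\sigma=-\frac{e\cdot(h+K\tilde u)}{e\cdot Ke}.
$$
Substitution gives a relay system on $e^\perp$, with polytope $PG$ and map $Pv$. Its matrix is a Schur complement of $K$, hence symmetric and positive definite. Finally, $G[y]=G\cap P^{-1}((PG)[y])$.

(R3) *$y'\ne0$, and the direction of $y'$ has oscillation at most $d_1$,* where $d_1>0$ depends only on $G$. To define $d_1$, note that $G[w]\subset G[w_0]\ne G$ for $w$ near any $w_0\ne0$. By compactness of the sphere, there is $d_0>0$ such that unit vectors in a set of diameter at most $d_0$ expose faces contained in a common proper face. By Corollary A.2, for small $d_1$ the piece can be cut so that $y\neq0$ and the direction of $y$ has oscillation at most $d_0$. Then (R1) applies.

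If $v(z_0)\ne0$, then (R3) applies near $z_0$. We may therefore assume $v(z_0)=0$, so that $K_0:=K(z_0)$ is positive definite. Replacing $(y,u)$ by $(K_0^{-1/2}y,K_0^{1/2}u)$ and translating $u$, we arrange that
$$
K(z_0)=I,\qquad h(z_0)=0 .
$$
We work in a neighborhood where $|h|+|K-I|\le\varepsilon$, with $\varepsilon\le 1/2$ small.

*Step 3: First cut.* The derivative of an absolutely continuous function vanishes a.e. on its zero set. Since $y(t)\perp E_{F(t)}$ and there are finitely many faces,
$$
y(t),\ y'(t),\ y''(t)\ \perp\ E_{F(t)}\qquad\text{a.e.} \tag{4}
$$
For a face $F$, the vector $\xi_F:=P_F^\perp u$ does not depend on $u\in F$. Put $\xi(t)=\xi_{F(t)}$. By (4),
$$
y''=P^\perp_{F(t)}(h+Ku)=\xi+O(\varepsilon).
$$

Let $\psi(t)=\max_{u\in G}y(t)\cdot u$. On the set $\{F(t)=F\}$ we have $\psi=\xi_F\cdot y$. Hence, almost everywhere, $\psi'=\xi\cdot y'$ and the pointwise derivative of $\psi'$ is $\xi\cdot y''$. As a maximum of finitely many $C^{1,1}$ functions, $\psi$ is semiconvex, so the singular part of $\psi''$ is nonnegative. Thus $(\xi\cdot y')'\ge\xi\cdot y''$ in distributions.

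For small $\varepsilon$, Lemma A.1 applies with $\gamma=y'$, $r=1$ and $d=d_1$. It cuts the interval into pieces on which either (R3) holds or $\xi=0$ a.e.

*Step 4: Second cut.* Consider a piece on which $\xi=0$, that is, $u\in E_{F(t)}$ a.e. By (4), $u=-P_{F(t)}(h+(K-I)u)$. Therefore
$$
|u|\le2|h(z)|,\qquad |y''-P_{F(t)}^\perp h(z)|\le2\varepsilon|h(z)|. \tag{5}
$$

Let $h_k$ be the $k$-th derivative of $h$ along the field $X(\cdot,0)$. As in [6], we use that the ring of analytic germs at $z_0$ is Noetherian. It gives $\nu\ge1$ such that $|h_\nu|\le C\sum_{k<\nu}|h_k|$ near $z_0$. By (5),
$$
\tfrac{d}{dt}h_k(z)=h_{k+1}(z)+O(|h(z)|)\qquad(k<\nu).
$$
So Lemma A.3 applies to the functions $h_k(z(t))$.

For a unit vector $e$, let $\delta(e)$ be given by Lemma A.1 for $\Xi=\{P_F^\perp e: F\text{ a face of }G\}$ and $d=d_1$. Cover the unit sphere by finitely many open balls with centers $e_j$ and radii $\delta(e_j)/2$. Take $\varepsilon\le\min_j\delta(e_j)/4$. Lemma A.3, with $d$ smaller than a Lebesgue number of this cover, cuts the piece into pieces of two kinds.

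On a piece of the first kind, $h(z)\equiv0$. By (5), $y$ is affine. Each set $\{y:G[y]=F\}$ is convex, so $F(t)$ takes each of its values on a single interval, and we are done.

On a piece of the second kind, $h(z)\neq0$ and its direction stays in the $j$-th ball. Put $r=|h(z)|$ and $\tilde\xi=P_{F(t)}^\perp e_j$. By (5), $|y''-r\tilde\xi|\le\delta(e_j)r$. By (4), $\tilde\xi\cdot y'=e_j\cdot y'$ and $\tilde\xi\cdot y''=e_j\cdot y''$ a.e. Lemma A.1 therefore cuts the piece into pieces on which either (R3) holds or $\tilde\xi=0$ a.e. In the latter case $e_j\in E_{F(t)}$ a.e., so $y\perp e_j$ and (R2) applies. $\square$

### 3.2 Dissipativity and bounded costates

**Proposition 3.6.** *Let Assumptions 2 and 3 hold. For each $R$ there is $R_1$ with the following properties, for every trajectory on a bounded interval $[s,T]$ with $|x(s)|\le R$ and $J_{s,T}\le R$.*

1. *We have $|x|\le R_1$, $D_{s,T}\le R_1$, and $|J_{t,t'}|\le R_1$ on every subinterval.*
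2. *If $p'=-\partial_xH(z,u)$, $|p(T)|\le R$ and $H(z,u)\ge\max_UH(z,\cdot)-R$ a.e., then $|p|\le R_1$.*

*Proof.* Write $S(t)$ for the value of $S$ along the trajectory. Since $D_{s,T}+S(T)=J_{s,T}+S(s)$, both $D_{s,T}$ and $S(T)$ are bounded.

Given $t$, let $t'\ge t$ be the first time at which $|x|\le r_0$, or $t'=T$ if there is none. Then $J_{t,t'}\ge0$, and
$$
S(t)=D_{t,t'}-J_{t,t'}+S(t')\le D_{s,T}+S(t').
$$
The right side is bounded. Coercivity of $S$ bounds $x$, and item 1 follows.

Suppose that item 2 fails. Then there are costates $p_k$ with $m_k:=\max|p_k|=|p_k(t_k)|\to\infty$. By Gronwall's inequality, $T_k-t_k\to\infty$.

Along a subsequence, the trajectories shifted by $t_k$ converge to a bounded trajectory on $[0,\infty)$ with finite dissipation. The functions $p_k(t_k+\cdot)/m_k$ converge to a function $q$ with $|q|\le|q(0)|=1$. Dividing the adjoint equation and the approximate maximum condition by $m_k$ shows that $q$ is an abnormal costate. In particular, $q$ never vanishes.

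Choose $s_j\ge j$ with $|q(s_j)|\ge\frac12\sup_{t\ge j}|q(t)|$. Shift by $s_j$ and divide $q$ by $|q(s_j)|$. A subsequence converges on $\mathbb R$ to a lossless motion with an abnormal costate, of norm $1$ at time $0$ and at most $2$ on $[0,\infty)$. This contradicts Assumption 3. $\square$

Item 1 and compactness show that $V(s,T,\xi)$ is attained whenever it is finite. Item 2 gives a Lipschitz estimate that is uniform in the horizon.

**Lemma 3.7.** *Under Assumptions 2 and 3, for each $R$ there is $C$ such that*
$$
V(s,T,\xi')\le V(s,T,\xi)+C|\xi'-\xi|
$$
*whenever $|\xi|\le R$, $V(s,T,\xi)\le R$ and $|\xi'-\xi|\le1/C$.*

*Proof.* Let $C\geq 1$, and minimize $J_{s,T}+C|x(s)-\xi'|$ over trajectories with $|x(s)-\xi'|\le1$. The minimum exists, and it is at most $V(s,T,\xi)+C|\xi-\xi'|\le R+1$.

Since $J_{s,T}\ge-S(\theta(s),x(s))$, the minimizer satisfies $|x(s)-\xi'|<1$ if $C$ is large. If $x(s)\ne\xi'$, the maximum principle gives a costate with $p(T)=0$ and $|p(s)|=C$. For large $C$ this contradicts Proposition 3.6, applied with $R+2$. Hence $x(s)=\xi'$. $\square$

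### 3.3 Dissipativity and switching times

**Proposition 3.8** (Switching requires dissipation). *Let Assumptions 1 and 2 hold, and let every lossless extremal be a strict arc. For each compact $Z_0$ there are $L,\eta>0$ such that every extremal on $[t-L,t+L]$ with values in $Z_0$ and a switching time at $t$ satisfies $D_{t-L,t+L}>\eta$.*

*Proof.* Otherwise there are extremals $(z_k,u_k)$ on $[-k,k]$, with values in $Z_0$, that have a switching time at $0$ and dissipation at most $1/k$. A subsequence converges to a lossless extremal $(z,u)$. This is a strict arc of some type $G$. Put
$$
y_k=P_G\big(\varphi(z_k)-\varphi(z(0))\big).
$$
Then $y_k\to0$ locally uniformly.

Take $\sigma>0$ small and $k$ large. By (1), on $[-2\sigma,2\sigma]$ we have $M(\varphi(z_k))=G[y_k]$. If $G$ is a point, this already contradicts the switching at $0$. Otherwise,
$$
y_k''=P_GK(z_k)\big(u_k-\kappa_G(z_k)\big).
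$$
The point $\kappa_G(z_k)$ stays in $G$, at distance at least some $r>0$ from its relative boundary. As $u_k$ maximizes $y_k\cdot u$ over $G$, we obtain
$$
y_k\cdot(u_k-\kappa_G(z_k))\ge r|y_k|.
$$

Let $K_0$ be the restriction of $P_GK(z(0))$ to $E_G$. Equip $E_G$ with the scalar product $\langle y,\tilde y\rangle=y\cdot K_0^{-1}\tilde y$ and its norm $\|\cdot\|$. For small $\sigma$ and large $k$, the matrix $K(z_k)$ is as close as we wish to $K(z(0))$. Hence $\langle y_k,y_k''\rangle\ge c_0\|y_k\|$, with $c_0>0$ independent of $k$. It follows that $\|y_k\|''\ge c_0$ wherever $y_k\ne0$.

Suppose that $y_k(t_0)\ne0$ for some $|t_0|\le\sigma$. Then $\|y_k\|$ increases as we move away from $t_0$ in at least one of the two directions. It reaches at least $c_0\sigma^2/2$ at $t_0+\sigma$ or at $t_0-\sigma$, which is impossible for large $k$. Thus $y_k\equiv0$ on $[-\sigma,\sigma]$, and $0$ is not a switching time. $\square$

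We record a consequence of compactness. Suppose that the lossless motion is unique. Let $x_k,\tilde x_k$ be the states of uniformly bounded trajectories with the same signal, and let $L_k\to\infty$. Then
$$
\text{if both dissipations on }[a_k-L_k,a_k+L_k]\text{ tend to }0,\text{ then }|x_k(a_k)-\tilde x_k(a_k)|\to0. \tag{6}
$$
Indeed, any limits of the two shifted sequences are lossless motions with the same signal.

*Proof of Theorem 3.2.* Optimal controls exist by Section 3.2. By Proposition 3.6, their extremals lie in a compact set $Z_0$ independent of $T$, and $D_{0,T}\le R_1$. Item 1 follows from Proposition 3.5.

For item 2, take $L,\eta$ from Proposition 3.8. Choose a maximal set of switching times in $[L,T-L]$ with mutual distances greater than $2L$. Their windows of radius $L$ are disjoint, so there are at most $R_1/\eta$ of them. Every switching time lies within $2L$ of one of these times, of $0$, or of $T$. By Proposition 3.5, the number of switching times is bounded independently of $T$. This argument applies to any extremal with values in $Z_0$ and dissipation at most $R_1$, also on $[0,\infty)$.

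Now let the lossless motion be unique. Suppose that optimal pairs $(u_k,x_k)$ have switching times $t_k$ with $t_k\to\infty$ and $T_k-t_k\to\infty$. Let $(\hat u,\hat x)$ be the limit of a subsequence. It is bounded and has finite dissipation on $[0,\infty)$.

Divide the middle thirds of $[0,t_k]$ and $[t_k,T_k]$ into windows whose number and length both tend to infinity. In each of the two thirds, take the window on which $u_k$ dissipates least, and call the centers $a_k$ and $b_k$. By (6), $x_k-\hat x$ tends to $0$ at $a_k$ and at $b_k$. Using Lemma 3.7 twice,
$$
\begin{aligned}
J_{a_k,b_k}(u_k)+V(b_k,T_k,x_k(b_k))&=V(a_k,T_k,x_k(a_k))\\
&\le V(a_k,T_k,\hat x(a_k))+o(1)\\
&\le J_{a_k,b_k}(\hat u)+V(b_k,T_k,x_k(b_k))+o(1).
\end{aligned}
$$
Since $S$ is continuous, $D_{a_k,b_k}(u_k)\le D_{a_k,b_k}(\hat u)+o(1)\to0$. This contradicts Proposition 3.8 at $t_k$.

For item 3, there are $L,\eta>0$ such that no extremal in $Z_0$ is an arc on an interval of length $L$ with dissipation at most $\eta$. Otherwise, a sequence of longer and longer arcs of one type would converge to a lossless extremal that is an arc on $\mathbb R$. Among $\lfloor T/L\rfloor$ consecutive intervals of length $L$, at most $R_1/\eta$ carry dissipation greater than $\eta$. Each of the others contains a partition point of every pattern in its interior. Hence $\mathcal N\ge\lfloor T/L\rfloor-R_1/\eta$. $\square$

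### 3.4 Passage to the infinite horizon

*Proof of Theorem 3.3.* By Theorem 3.2, only finitely many minimal patterns occur. Pass to a subsequence with a common pattern, convergent partition points and convergent extremals. The limit $(\hat z,\hat u)$ is a bounded extremal with finite dissipation, and it is an arc of type $G_j$ on $(\tau_{j-1},\tau_j)$.

On compact subsets of this interval and for large $k$, we have $u_k=\kappa_{G_j}(z_k)$ and $z_k'=X(z_k,\kappa_{G_j}(z_k))$. This gives convergence with all derivatives.

Let $(w,y)$ be any control–state pair on $[0,\infty)$ starting at $x_0$. The costs $J_{0,s}(\hat u)$ are bounded, so there is nothing to prove if $J_{0,s}(w)\to\infty$. Otherwise, Proposition 3.6 along a sequence of times shows that $y$ is bounded and has finite dissipation. Put
$$
\Delta(s):=\limsup_{k\to\infty}\big[J_{0,s}(w)+V(s,T_k,y(s))-V(0,T_k,x_0)\big]\ \ge\ 0 .
$$
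We claim that
$$
\Delta(s)\le J_{0,s}(w)-J_{0,s}(\hat u)+o(1)\qquad\text{as }s\to\infty. \tag{7}
$$

If $\ell\ge0$, the bracket is at most $J_{0,\infty}(w)-J_{0,s}(u_k)$, and (7) follows by lower semicontinuity.

If the lossless motion is unique, then $|y(s)-\hat x(s)|\to0$ by (6). Write $V(0,T_k,x_0)=J_{0,s}(u_k)+V(s,T_k,x_k(s))$. For large $s$, Lemma 3.7 gives
$$
\Delta(s)\le J_{0,s}(w)-J_{0,s}(\hat u)+C|y(s)-\hat x(s)|.
$$
So (7) holds in both cases. As $\Delta\ge0$, the control $\hat u$ is optimal, which proves item 1.

For item 2, let $w$ be optimal. Then $J_{0,s}(w)$ is bounded above, and (7) gives $\Delta(s)\to0$. We use penalized finite-horizon problems, in the spirit of [18]. Let $w_k$ minimize
$$
J_{0,T_k}(u)+\int_0^{T_k}e^{-t}|u-w|^2\,dt
$$
from $x_0$. Compare $w_k$ with the control that follows $w$ up to time $s$ and is optimal afterwards. Since $J_{0,T_k}(w_k)\ge V(0,T_k,x_0)$,
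$$
\limsup_{k\to\infty}\int_0^{T_k}e^{-t}|w_k-w|^2dt\le\Delta(s)+e^{-s}(\operatorname{diam}U)^2 .
$$
Letting $s\to\infty$ shows that $w_k\to w$ in $L^2_{\rm loc}$.

The costates of $w_k$ vanish at $T_k$ and satisfy the maximum condition for $H$ up to an error $(\operatorname{diam}U)^2$. Also, $J_{0,T_k}(w_k)\le R+(\operatorname{diam}U)^2$. By Proposition 3.6, the states, costates and dissipations are bounded in terms of $R$. In the limit we obtain a bounded solution $p$ of the adjoint equation along $(w,y)$ such that, for a.e. $t$,
$$
H(z(t),w(t))\ge H(z(t),u)-e^{-t}|u-w(t)|^2\qquad\text{for all }u\in U.
$$
Since $H$ is concave in $u$, letting $u$ tend to $w(t)$ along segments yields (2). The counting argument in the proof of Theorem 3.2(2) now bounds the number of switching times on $[0,\infty)$. $\square$

## 4 Examples and Applications

For a steady turnpike, the conditions on lossless extremals reduce to finite-dimensional tests.

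**Corollary 4.1** (Steady turnpikes). *Consider an autonomous problem satisfying Assumptions 1 and 2. Let $(x^*,p^*,u^*)$ be a constant extremal with $\ell(x^*,u^*)=0$, and put $G=M(\varphi(x^*,p^*))$, $A=\partial_xf(x^*,u^*)$ and $B=b(x^*)$. Suppose that:*

- *$D_{s,t}\ge\int_s^t\rho(|x-x^*|)$ along all trajectories, with $\rho$ continuous and positive on $(0,\infty)$;*
- *$B$ is injective and $u^*\in\operatorname{ri}G$;*
- *the pair $(A,B|_{E_G})$ is stabilizable.*

*Then Assumption 3 holds, and the only lossless extremal is the strict arc $(x^*,p^*,u^*)$. Hence Theorem 3.2(2) and Theorem 3.3 apply.*

*Proof.* A lossless motion has $x\equiv x^*$, and then $u\equiv u^*$ by injectivity. Let $q$ be an abnormal costate, or the difference between a costate and $p^*$. In both cases $q'=-A^\top q$, and $u^*$ maximizes $B^\top q\cdot u$ over $G$. Since $u^*\in\operatorname{ri}G$, we get $B^\top q\perp E_G$.

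Choose $\Lambda:\mathbb R^n\to E_G$ with $A+B\Lambda$ Hurwitz. Then $q'=-(A+B\Lambda)^\top q$, so $q$ is bounded on $[0,\infty)$ only if $q=0$. $\square$

**Example 4.2** (Mechanical systems). Consider
$$
y''=-\nabla\Pi(y)-\Gamma y'+u,\qquad y\in\mathbb R^m,\qquad \ell=|y-y^*|^2+|y'|^2 .
$$
Suppose that $\Pi$ is analytic, that $\nabla\Pi$ grows at most linearly, and that $\nabla\Pi(y^*)$ is interior to $U$. Coupled pendula are an instance.

With $x=(y,y')$ and $x^*=(y^*,0)$, one finds $K=2I$. For small $\varepsilon>0$, the function $S=\varepsilon(|x-x^*|^2-1)^+$ is a coercive storage function with $D\ge\frac12\int|x-x^*|^2$. We have $p^*=0$ and $G=U$, and the linearization is controllable.

By Corollary 4.1, from every initial state with finite infinite-horizon cost, the number of arcs is bounded independently of $T$. Every infinite-horizon optimal control consists of finitely many arcs. $\triangle$

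Suppose that the lossless extremal is unique up to time shifts. Then Theorem 3.2 leaves only one case open, that of an arc which is not strict. The next example shows that the lossless extremal does not determine the growth in that case.

**Example 4.3** (Intermediate growth). Fix $\alpha\in[0,1)$ and consider
$$
x'=-x+u-g(t),\qquad x(0)=0,\qquad U=[0,1],\qquad \ell=\tfrac12x^2,
$$
where
$$
g=r\sin\beta,\qquad r(t)=\frac1{t+2},\qquad\beta(t)=\int_0^t(s+2)^{\alpha-1}ds .
$$
The signal $\theta=(r,\beta',\cos\beta,\sin\beta)$ solves a polynomial equation, since $r'=-r^2$ and $\beta''=(\alpha-1)r\beta'$. Let $\Theta$ be the closure of its orbit.

Assumptions 1–3 hold, with $K=1$ and $S=(|x|-2)^+$. The values $V(0,T,0)$ are bounded because $g\in L^2$. For every $\alpha$, all lossless extremals have $x=p=u=0$. This is an arc, but it is not strict because $M(0)=U$. We claim that $\mathcal N$ is of exact order $\beta(T)$ as $T\to\infty$, that is,
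$$
\mathcal N\asymp\log T\quad(\alpha=0),\qquad\qquad \mathcal N\asymp T^\alpha\quad(0<\alpha<1).
$$

The switching function is $p$, and $p'=p+x$. Thus $\psi=-p$ satisfies
$$
\psi''=\psi+g-u,\qquad \psi'(0)=\psi(0),\qquad\psi(T)=0,
$$
with $u=0$ where $\psi>0$ and $u=1$ where $\psi<0$. Since $g<1$, the function $\psi$ has no negative minimum. Since $(2r)''-2r\le-r\le g$ and $r'(0)<0$, the function $\psi-2r$ has no positive maximum. Hence $0\le\psi\le2r$.

On an open interval where $g<0$, the function $\psi$ would be strictly concave near a zero. So $\psi>0$ there, and $u=0$. On an interval where $g>0$, the function $\psi$ is convex, so its zero set is an interval. This gives $\mathcal N\le C(1+\beta(T))$.

For the lower bound, let $t_0>10$ and suppose that $g\ge r/2$ on $I=[t_0-4,t_0+4]\subset[0,T]$. If $\psi(t_0)>0$, then $\psi$ increases away from $t_0$ on one side, with $\psi''\ge r/2$. At an endpoint of $I$ we get $\psi\ge4\min_Ir>2\max_Ir$, a contradiction. Thus $\psi(t_0)=0$.

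As $\beta'\to0$, every sufficiently late positive half-period of $g$ contained in $[0,T]$ includes an interval of such points. On that interval $u=g\in(0,1)$. The control therefore alternates between bang and singular arcs, and $\mathcal N\ge\beta(T)/\pi-C$.

With $g\equiv0$, the lossless extremal is the same and $\mathcal N=1$. $\triangle$

### 4.1 Constrained quadratic tracking

Consider $x'=Ax+Bu$ with running cost
$$
(x-x_d(t))^\top Q(x-x_d(t))+c(u),
$$
where $A$ is Hurwitz, $B$ is injective, $Q\succ0$, and $x_d$ is analytic and periodic. There is no quadratic penalty on the control, as in the problem of Wonham and Johnson [19].

By strict convexity, a unique trajectory $(x^*,u^*)$ with the period of $x_d$ minimizes the average cost. Its adjoint equation has a unique periodic solution $p^*$, and the first-order optimality condition is (2). We call this the *periodic extremal*.

**Proposition 4.4.** *For initial states in any bounded set, $\mathcal N$ is bounded independently of $T$ if the periodic extremal is a strict arc. It is of exact order $T$ if the periodic extremal is not an arc on $\mathbb R$. For constant targets, the first alternative holds for all $x_d$ outside a finite union of hyperplanes.*

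*Proof.* Let $\ell$ be the running cost minus its optimal average. Let $\ell^*(t)$ be its value along $(x^*,u^*)$, and put $e=x-x^*$. Assumption 1 holds with $K=2B^\top QB$. Assumption 3 holds because $A$ is Hurwitz.

By (2), along every trajectory,
$$
\tfrac{d}{dt}(p^*\cdot e)\le\ell-\ell^*-e^\top Qe .
$$
Hence, for small $\varepsilon$ and a suitable constant $C$,
$$
S=p^*\cdot e+\int_0^t\ell^*+\varepsilon(|e|^2-1)^++C
$$
is a periodic coercive storage function with $D\ge\frac12\int e^\top Qe$. The lossless extremals are therefore the time shifts of the periodic extremal. Applying the control $u^*$ from $x_0$ shows that $V(0,T,x_0)$ is bounded above, uniformly for bounded $x_0$. Theorem 3.2 gives the first two assertions.

For constant $x_d$, the periodic extremal is constant. With $W=-A^{-1}B$, its switching vector $\varphi^*$ satisfies
$$
2W^\top Qx_d=\varphi^*+2W^\top QWu^* .
$$
If the arc is not strict, then $u^*$ lies in a proper face $F$ of $G=M(\varphi^*)$. Moreover, $P_G\varphi^*$ is determined by $G$. The right side then lies in an affine subspace that depends only on $(G,F)$ and has dimension at most $m-\dim G+\dim F<m$. There are finitely many such pairs, and $W^\top Q$ is surjective. $\square$

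For instance, take $x'=-x+u$, $|u|\le1$, with cost $(x-\rho\sin t)^2$ and $\rho\geq0$.

If $\rho<1/\sqrt2$, exact tracking with $p^*=0$ is a strict arc, so $\mathcal N$ is bounded.

If $\rho>1/\sqrt2$, a singular arc on $\mathbb R$ would violate the control constraint. A constant control $\pm1$ gives a periodic costate of mean $\mp2$, which violates (2). So $\mathcal N$ grows linearly.

## 5 Conclusions

For analytic problems of order one that are normal at infinity, dissipativity decides the growth of the optimal pattern in two opposite situations. If the lossless extremals are strict arcs, a finite list of patterns serves all horizons, and the structural hypothesis of [1, 2] holds automatically. If none of them is a single arc, the number of arcs grows linearly. Example 4.3 shows that no criterion based only on the lossless extremals can cover the remaining case.

We have not treated non-commuting inputs, state constraints, or discounted costs, for which the Legendre–Clebsch condition degenerates at infinity. The bounds also come from compactness and Noetherianity, so they are not explicit.

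## Appendix A: The direction of a curve

The following lemmas bound how often a curve can change direction. Corollary A.2 is a variant of the Rolle theorem for curves in [20]. The proof of Lemma A.3 uses a block version of Pólya's factorization [21].

**Lemma A.1.** *Let $\Xi\subset\mathbb R^m$ be finite and let $d>0$. There are $\delta>0$ and $N$ with the following property. On a bounded open interval, let $\gamma$ be a Lipschitz curve, $\xi$ a measurable function with values in $\Xi$, and $r$ a bounded positive measurable function. Suppose that*
$$
|\gamma'-r\xi|\le\delta r\ \text{ a.e.},\qquad(\xi\cdot\gamma)'\ge\xi\cdot\gamma'\ \text{ in distributions.}
$$
*Then one can remove at most $N$ points so that, on each remaining interval, either $\xi=0$ a.e., or $\gamma\ne0$ and its direction has oscillation at most $d$.*

*Proof.* We may assume that $\Xi$ has nonzero elements. Let $\lambda$ and $\Lambda$ be their least and greatest norms, and take $\delta\le\lambda/2$. Then
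$$
\xi\cdot\gamma'\ge r|\xi|(|\xi|-\delta),
$$
which is positive where $\xi\ne0$. Hence $\xi\cdot\gamma$ agrees a.e. with a nondecreasing right-continuous function $\sigma$, and $|\sigma|\le\Lambda|\gamma|$. On the interval $\{\sigma=0\}$ we have $\xi=0$ a.e. At most two intervals remain, and on them $\gamma\ne0$ everywhere and $\xi\ne0$ a.e.

On one of these intervals, put
$$
w=\gamma/|\gamma|,\qquad q=\sigma/|\gamma|,\qquad\zeta=|\xi-(\xi\cdot w)w| .
$$
Then $|q|\le\Lambda$ and $\zeta^2=|\xi|^2-q^2$ a.e. Differentiating, we obtain
$$
|w'|\le\frac r{|\gamma|}(\zeta+\delta),\qquad q'\ge\frac{(\xi-(\xi\cdot w)w)\cdot\gamma'}{|\gamma|}\ge\frac r{|\gamma|}\zeta(\zeta-\delta), \tag{8}
$$
the second inequality in distributions. The function $q$ is right-continuous and jumps only upwards.

Let $Y$ be the closed set of numbers $s$ such that $|\xi_0|^2-\delta^2\le s^2\le|\xi_0|^2$ for some nonzero $\xi_0\in\Xi$. Its measure $|Y|$ tends to $0$ with $\delta$. By (8), $q$ is nondecreasing on any interval on which it avoids $Y$. We deduce that
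$$
q(t_2)\ge q(t_1)-|Y|\qquad\text{for }t_1<t_2. \tag{9}
$$
Indeed, otherwise there is $s\notin Y$ with $q(t_2)<s<q(t_1)$. At $t^*=\sup\{t\le t_2:q(t)\ge s\}$ we have $q(t^*)=s$ and $t^*<t_2$. Then $q$ is nondecreasing just after $t^*$, which contradicts the definition of $t^*$.

There are at most $n_0=2\,\#\Xi$ points of the form $\pm\xi_0/|\xi_0|$. Put $\mu=d/(8n_0)$ and $d'=d/(4n_0+4)$, and require $\delta\le\lambda\mu/4$.

Suppose that $|w(t_2)-w(t_1)|\ge d/2$. The function $|w(t)-w(t_1)|$ sweeps $[0,d/2]$. The values it takes while $w$ is within $\mu$ of one of the above points are covered by $n_0$ intervals of total length $d/4$. So $[t_1,t_2]$ contains a subinterval on which $w$ travels a distance at least $d'$ while staying at distance at least $\mu$ from those points.

On that subinterval, $\zeta\ge\lambda\mu/2\ge2\delta$. Then (8) gives $q'\ge\zeta|w'|/3\ge\lambda\mu|w'|/6$. Thus $q$ increases on it by at least $2\eta:=\lambda\mu d'/6$.

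Take $\delta$ so small that $|Y|\le\eta$. By (9) and $|q|\le\Lambda$, there are at most $2\Lambda/\eta$ non-overlapping intervals $[t_1,t_2]$ of this kind. Starting from any point and moving in both directions, remove a point each time $w$ has moved by $d/2$. This gives the required intervals. $\square$

Taking $\Xi=\{e\}$ and $r=|\gamma'|$, and using invariance under rotations, we obtain the following.

**Corollary A.2.** *For each $d>0$ there are $\delta>0$ and $N$ with the following property. Let $\gamma$ be a Lipschitz curve on a bounded interval such that, almost everywhere, $\gamma'\ne0$ and the direction of $\gamma'$ is within $\delta$ of a fixed unit vector. Then one can remove at most $N$ points so that, on each remaining interval, $\gamma\ne0$ and its direction has oscillation at most $d$.*

**Lemma A.3.** *Given $m,\nu,C$ and $d>0$, there is $N$ with the following property. Let $g_0,\dots,g_{\nu-1}$ be Lipschitz curves in $\mathbb R^m$, defined on an interval of length at most $1$, such that a.e.*
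$$
|g_k'-g_{k+1}|\le C|g_0|\quad(k<\nu-1),\qquad|g_{\nu-1}'|\le C\sum_k|g_k| .
$$
*Then one can remove at most $N$ points so that, on each remaining interval, either $g_0\equiv0$, or $g_0\ne0$ and its direction has oscillation at most $d$.*

*Proof.* The vector $g=(g_0,\dots,g_{\nu-1})$ solves a linear system $g'=\mathcal A(t)g$, with $\mathcal A$ measurable and bounded in terms of $C$ and $\nu$. The blocks of $\mathcal A$ on the first superdiagonal are identity matrices, and all blocks above them vanish.

Divide the interval into pieces of small length $\tau$. On each piece, the fundamental matrix normalized at the initial point $t_0$ is $I+O(\tau)$. It therefore factors as $\mathcal L\,\mathcal U$, where $\mathcal L$ is block lower triangular and $\mathcal U$ is block upper triangular with identity diagonal. Both factors are Lipschitz and equal to $I+O(\tau)$.

Put $\gamma=\mathcal L^{-1}g=\mathcal Ug(t_0)$. Then $\gamma'=\mathcal U'\mathcal U^{-1}\gamma$, and
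$$
\mathcal U'\mathcal U^{-1}=\mathcal L^{-1}\mathcal A\mathcal L-\mathcal L^{-1}\mathcal L' .
$$
The left side is strictly block upper triangular, while the right side vanishes above the first block superdiagonal. Consequently,
$$
\gamma_{\nu-1}'=0,\qquad\gamma_k'=\mathcal L_{kk}^{-1}\mathcal L_{k+1,k+1}\gamma_{k+1}=(I+O(\tau))\gamma_{k+1},\qquad g_0=(I+O(\tau))\gamma_0 .
$$

Set $d_0=d/2$. Let $d_{k+1}$ be half the number $\delta$ that Corollary A.2 associates with $d_k$. Then choose $\tau$ small compared with all the $d_k$.

We show, by downward induction on $k$, that the conclusion holds for $\gamma_k$ with $d_k$ in place of $d$. It holds for the constant $\gamma_{\nu-1}$. On an interval where $\gamma_{k+1}\equiv0$, the curve $\gamma_k$ is constant. On an interval where $\gamma_{k+1}\neq0$ and its direction has oscillation at most $d_{k+1}$, Corollary A.2 applies to $\gamma_k$. The case $k=0$ gives the conclusion for $g_0$. $\square$
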